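# Generalized Fischer–Burmeister functions on symmetric cones and JB-algebras

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be an increasing homeomorphism of $[0,\infty)$. We show that $\psi_f(x,y)=x+y-f^{-1}(f(|x|)+f(|y|))$ is a complementarity function on a nonpolyhedral symmetric cone if and only if $f(t)/t$ is strictly monotone. For convex, concave or real-analytic $f$, the same condition makes $\psi_f$ a complementarity function on every JB-algebra, where no trace need exist. For $f(t)=t^p$ with $p>1$, we prove that $\psi_f$ and the natural residual have equivalent spectral norms on every JB-algebra, with constants depending only on $p$.

**Keywords** Complementarity functions · Symmetric cones · JB-algebras · Error bounds

**Mathematics Subject Classification** 90C33 · 17C65 · 47A63

## 1 Introduction

Many methods for the symmetric cone complementarity problem replace the complementarity condition by an equation $\phi(x,y)=0$. A function that allows this is called a complementarity function (C-function); see [4] for a general account. The standard examples are the natural residual $\phi_{\rm NR}(x,y)=x-(x-y)_+$ and the Fischer–Burmeister function [6,7], which is the case $p=2$ of
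$$\psi_p(x,y)=x+y-(|x|^p+|y|^p)^{1/p}.$$
Kum and Lim [10] proved by a trace argument that $\psi_3$ and $\psi_4$ are C-functions on every symmetric cone, and asked about the remaining integer exponents. Real exponents $p>1$ were later studied on second-order cones in [12].

In finite dimensions, that question can be settled by combining the equality case of McCarthy's trace inequality [11] with the Shirshov–Cohn theorem. This leaves three more basic matters undecided: which property of $t^p$ is responsible, whether a trace is needed, and whether $\psi_p$ measures the violation of complementarity uniformly in the size of the problem. This paper addresses all three.

First, we replace $t^p$ by an arbitrary increasing homeomorphism $f$ of $[0,\infty)$. On any nonpolyhedral symmetric cone, the resulting function is a C-function exactly when $f(t)/t$ is strictly monotone (Theorem 3.3). No smoothness or convexity is assumed. The criterion is strictly stronger than the one for the nonnegative orthant.

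Second, we remove the trace. Under a regularity condition, which is automatic for convex, concave and real-analytic $f$ satisfying the criterion, we obtain a C-function on every JB-algebra (Theorem 4.1 and Corollary 4.2). This covers the positive cone of every $C^*$-algebra. We also treat the penalized version of $\psi_p$ for $p>1$.

Third, for every $p>1$ we prove
$$C_p^{-1}\|\phi_{\rm NR}(x,y)\|\le\|\psi_p(x,y)\|\le C_p\|\phi_{\rm NR}(x,y)\|$$
in the spectral norm, with one constant for all JB-algebras (Theorem 5.4). Such comparisons transfer error bounds from one residual to the other. For $p=2$ they are due to Tseng [13] for scalars, and to Bi, Pan and Chen [1] for the Euclidean norm on symmetric cones. Passing from the Euclidean to the spectral norm loses a factor depending on the rank. Moreover, $x\mapsto|x|$ is not Lipschitz in the operator norm [9]. Our proof instead relates the two residuals by a linear equation, which we invert with the help of the Löwner–Heinz inequality.

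## 2 Euclidean Jordan algebras and JB-algebras

We refer to [5] and [8] for the facts recalled here. A *JB-algebra* is a real Jordan algebra $V$ with a complete norm satisfying
$$\|x\circ y\|\le\|x\|\|y\|,\qquad \|x^2\|=\|x\|^2\le\|x^2+y^2\|.$$
We assume that $V$ has an identity $e$, since one can be adjoined. The finite-dimensional JB-algebras are the Euclidean Jordan algebras with the *spectral norm*, the largest absolute value of an eigenvalue. Their cones of squares are the closed symmetric cones.

We write $x\succeq0$ if $x$ is a square. The continuous functional calculus defines $|x|$ and $x_\pm=(|x|\pm x)/2$. A pair $(x,y)$ is *complementary* if $x,y\succeq0$ and $x\circ y=0$. In a Euclidean Jordan algebra the last condition may be replaced by $\langle x,y\rangle=0$ [7]. A *C-function* is a map $V\times V\to V$ whose zeros are exactly the complementary pairs.

**Theorem 2.1** (Shirshov–Cohn theorem, [8, Theorem 7.2.5]) *The closed subalgebra of a JB-algebra generated by two elements and $e$ is isometrically isomorphic to a Jordan algebra of bounded self-adjoint operators on a Hilbert space, with $x\circ y=(xy+yx)/2$.*

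The isomorphism preserves order and functional calculus. We may therefore regard any given $x,y$ as operators on a Hilbert space $H$. Juxtaposition denotes the operator product.

For positive operators, $x\circ y=0$ is equivalent to $xy=0$. Indeed, $xy=-yx$ makes $y$ commute with $x^2$, and hence with $x$. We shall often use the Löwner–Heinz inequality: $0\preceq A\preceq B$ implies $A^r\preceq B^r$ for $0\le r\le1$.

**Lemma 2.2** *Let $E$ be a spectral measure on $\mathbb R$. Divide a bounded interval $J$ into consecutive disjoint intervals $I_1,\dots,I_m$, and let $s_i\in I_i$. For bounded operators $X_i,X$ and a norm-$C^1$ operator function $\Phi$,*
$$\Big\|\sum_iX_iE(I_i)\Big\|^2\le\sum_i\|X_iE(I_i)\|^2,\tag{2.1}$$
$$\Big\|\sum_i\Phi(s_i)XE(I_i)\Big\|\le\Big(\sup_J\|\Phi\|+\int_J\|\Phi'\|\Big)\|XE(J)\|.\tag{2.2}$$

*Proof* The sum on the left of (2.1), multiplied by its adjoint, is $\sum_iX_iE(I_i)X_i^*$. The sum in (2.2) equals
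$$\Phi(s_1)XE(J)+\sum_{i\ge2}(\Phi(s_i)-\Phi(s_{i-1}))XE(I_i\cup\dots\cup I_m).\qquad\square$$

An *invariant subspace* will mean a closed subspace invariant under both $x$ and $y$.

**Lemma 2.3** *Let $x,y$ be self-adjoint. If every nonzero invariant subspace contains a nonzero invariant subspace on which $(x,y)$ is complementary, then $(x,y)$ is complementary.*

*Proof* Let $H_0$ be the closed span of all invariant subspaces on which the pair is complementary. The operators $x_-$, $y_-$ and $xy$ vanish on $H_0$. The subspace $H_0^\perp$ is invariant, so it is zero by hypothesis. □

## 3 Complementarity functions on symmetric cones

For an increasing homeomorphism $f$ of $[0,\infty)$, put
$$\psi_f(x,y)=x+y-f^{-1}\big(f(|x|)+f(|y|)\big),\qquad g(t)=f(t)/t\quad(t>0).$$
The equation $\psi_f(x,y)=0$ means that
$$w:=x+y\succeq0,\qquad f(w)=f(|x|)+f(|y|).\tag{3.1}$$
Every complementary pair satisfies (3.1), so only the converse is at issue.

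Suppose that $g$ is strictly monotone. Let $\sigma=1$ if it increases and $\sigma=-1$ if it decreases. For distinct $s,t>0$,
$$0<\frac{f(t)-f(s)}{t-s}=g(s)+t\,\frac{g(t)-g(s)}{t-s}.\tag{3.2}$$
Consequently
$$\varphi_s(t):=\sigma\big[(f(t)-f(s))^2-g(s)^2(t-s)^2\big]\ge g(s)\,t\,|g(t)-g(s)|\,|t-s|,\tag{3.3}$$
and $\varphi_s(0)=\varphi_s(s)=0$.

For operators $x,y$ satisfying (3.1) with $\tau:=\max\{\|x\|,\|y\|\}>0$, we also put
$$\chi(t)=\sigma\big[g(\tau)^2t^2-f(|t|)^2\big].$$
This function is nonnegative on $[-\tau,\tau]$. For every vector $v$,
$$\begin{aligned}\langle\varphi_s(w)v,v\rangle+\langle\chi(y)v,v\rangle={}&\sigma\big[\|(f(w)-f(s))v\|^2-\|f(|y|)v\|^2\big]\\&+\sigma\big[g(\tau)^2\|yv\|^2-g(s)^2\|(w-s)v\|^2\big].\end{aligned}\tag{3.4}$$

**Lemma 3.1** *Let $g$ be strictly monotone, and let $x,y$ satisfy (3.1) with $\tau>0$. Then $\tau$ belongs to the spectrum of $x$ or of $y$. Moreover, $xv=\tau v$ implies $yv=0$, and the same holds with $x,y$ interchanged.*

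*Proof* For the first assertion it suffices, by symmetry, to exclude $-\tau$ from the spectrum of $x$. Suppose that $(x+\tau)v_k\to0$ for unit vectors $v_k$. Then $\|(w+\tau)v_k\|=\|yv_k\|+o(1)\le\tau+o(1)$. Since $w\succeq0$, this gives $wv_k\to0$, and so $f(w)v_k\to0$. But
$$\langle f(w)v_k,v_k\rangle\ge\langle f(|x|)v_k,v_k\rangle\to f(\tau)>0,$$
a contradiction.

Now let $xv=\tau v$. Then $(w-\tau)v=yv$ and $(f(w)-f(\tau))v=f(|y|)v$. The right side of (3.4) therefore vanishes for $s=\tau$. By (3.3), $v\in\ker w\oplus\ker(w-\tau)$. Since $f(|x|)\preceq f(w)$, we have $\ker w\subset\ker x$, so $v\perp\ker w$. Hence $yv=(w-\tau)v=0$. □

The converse direction rests on a construction with $2\times2$ matrices. Its fixed point step is a form of the mountain-climbing argument [14].

**Proposition 3.2** *Let $f:[0,\infty)\to\mathbb R$ be continuous with $f(0)=0$. Suppose that $f(A+B)=f(A)+f(B)$ implies $AB=0$ for real positive semidefinite $2\times2$ matrices. Then $g(t)=f(t)/t$ is strictly monotone.*

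*Proof* Scalar matrices show that $f(s+t)-f(s)-f(t)$ has no zero with $s,t>0$. Replacing $f$ by $-f$ if necessary, we may assume that it is positive. Then $g(nt)>g(t)$ for integers $n\ge2$.

Writing $t=ns+r$ with $0\le r<s$, we have $f(t)\ge nf(s)+f(r)$. Hence $\limsup_{s\downarrow0}g(s)\le g(t)$. Applying this to $t/2$ gives
$$\limsup_{s\downarrow0}g(s)<g(t)\qquad(t>0).\tag{3.5}$$
If $g$ is not strictly increasing, one of two cases occurs.

*Case 1: $g$ is constant on some $[s-\eta,s+\eta]$ with $0<\eta<s$.* Take $A=suu^T$ and $B=svv^T$, where $u,v$ are unit vectors with $u^Tv=\eta/s$. The eigenvalues of $A+B$ are $s\pm\eta$. Thus $f$ acts on $A$, $B$ and $A+B$ as multiplication by $g(s)$. Since $AB\ne0$, this contradicts the hypothesis.

*Case 2: $g(\alpha)>g(\beta)$ for some $\alpha<\beta$.* Choose an integer multiple $\alpha'>\beta$ of $\alpha$, and put $\gamma_0=\min_{[\alpha,\alpha']}g$. Then $\gamma_0<g(\alpha)<g(\alpha')$. By (3.5), there is $r\in(0,\alpha)$ with $g<\gamma_0$ on $(0,r]$.

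For $\gamma\in(\gamma_0,g(\alpha))$, let
$$k(t)=f(t)-\gamma t,\qquad -h=\min_{[\alpha,\alpha']}k.$$
Then $0<h\le(\gamma-\gamma_0)\alpha'$, so $k(r)<-h$ when $\gamma$ is close to $\gamma_0$. The minimum is attained at a single point for all but countably many $\gamma$, because each minimizer is a subgradient of the convex function $\gamma\mapsto h$. Fix $\gamma$ with both properties, and call the minimizer $m$.

Let $b$ be the least positive zero of $k$, so that $r<b<\alpha$. Let $(z,z')\subset(\alpha,\alpha')$ be the component of $\{k<0\}$ containing $m$. Choose $0<r_1<r<r_2<b$ with $k(r_1)=k(r_2)=-h$. On each of the intervals
$$[0,r_1],\qquad[r_2,b],\qquad[z,m],\qquad[m,z'],$$
the function $k$ vanishes only at one endpoint and equals $-h$ at the other. Parametrize the $i$th interval affinely by $t_i(\theta_i)$, $0\le\theta_i\le1$, starting at the zero of $k$. Put
$$u_i=-k(t_i)/h,\qquad \ell=(t_2-t_1)+(t_4-t_3)-b.$$

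Let $\pi$ be the nearest point map from $\mathbb R$ onto $[0,1]$. By Brouwer's theorem, the map
$$(\theta_1,\dots,\theta_4,c)\mapsto\big(\pi(\theta_1+c-u_1),\dots,\pi(\theta_4+c-u_4),\pi(c+\ell)\big)$$
has a fixed point in $[0,1]^5$. At this point $u_i=c$ for every $i$. This is clear if $0<\theta_i<1$. Otherwise $\theta_i=0$ forces $c=0=u_i$, and $\theta_i=1$ forces $c=1=u_i$.

If $c=0$, then $\ell=z'-z>0$. If $c=1$, then $t_3=t_4=m$ and $t_1>0$, so $\ell<0$. Both contradict $c=\pi(c+\ell)$. Hence $0<c<1$ and $\ell=0$. We have found
$$0<t_1<t_2<t_3\le t_4,\qquad k(t_i)=-ch,\qquad t_2+t_4=t_1+t_3+b.$$

Let $A=\operatorname{diag}(t_1,t_3)$ and $B=bvv^T$ with $\|v\|=1$. The determinant of $A+B-t_2I$ is positive for $v=(1,0)^T$ and negative for $v=(0,1)^T$. For some $v$, therefore, $A+B$ has the eigenvalue $t_2$, and its other eigenvalue is $t_4$. Then $k(A+B)=k(A)=-chI$ and $k(B)=0$, so $f(A+B)=f(A)+f(B)$. Since $A$ is invertible, $AB\ne0$, a contradiction. □

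**Theorem 3.3** *Let $V$ be a Euclidean Jordan algebra whose cone is not polyhedral, and let $f$ be an increasing homeomorphism of $[0,\infty)$. The following are equivalent:*

(i) *$\psi_f$ is a C-function on $V$.*

(ii) *$\psi_f$ is a C-function on every Euclidean Jordan algebra.*

(iii) *$f(t)/t$ is strictly monotone on $(0,\infty)$.*

*Proof* Assume (i), and fix a Jordan frame $c_1,\dots,c_r$. Since the cone is not polyhedral, some off-diagonal Peirce space $V_{ij}$ is nonzero. It contains an element $z$ with $z^2=c_i+c_j$, and $c_i,c_j,z$ span a copy of the real symmetric $2\times2$ matrices [5, Chapter IV]. As $f(0)=0$, the function $f$ acts on this copy as it does in $V$. Proposition 3.2 gives (iii).

Assume (iii), and let $\psi_f(x,y)=0$ in a Euclidean Jordan algebra. Regard $x,y$ as operators. Their restrictions to any nonzero invariant subspace satisfy (3.1) and have finite spectra. Unless both restrictions are zero, Lemma 3.1 gives an eigenvector of one, with positive eigenvalue, that is annihilated by the other. Lemma 2.3 now yields (ii). Finally, (ii) contains (i). □

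**Remark 3.4** In particular, for real $p>0$, the function $\psi_p$ is a C-function on every symmetric cone exactly when $p\ne1$. This includes the question in [10].

**Remark 3.5** On $\mathbb R^n$, condition (3.1) forces $x,y\ge0$. There $\psi_f$ is a C-function exactly when $f$ is strictly superadditive or strictly subadditive. This is weaker than (iii); compare [3]. For example, let
$$f(t)=t^2\exp\big(\tfrac1{20}\sin(30\log t)\big).$$
Then $tf'(t)/f(t)$ ranges over $[1/2,7/2]$, so $f$ increases while $g$ is not monotone. For $0<r\le1$,
$$\frac{f(rt)}{f(t)}\le e^{0.1}r^2,\qquad\frac{f(t+rt)}{f(t)}\ge\max\{\sqrt{1+r},\,e^{-0.1}(1+r)^2\}>1+e^{0.1}r^2.$$
For the last inequality, use the first entry when $r\le1/4$ and the second otherwise. Thus $\psi_f$ is a C-function on every orthant and on no other symmetric cone.

## 4 Complementarity functions without a trace

In a JB-algebra there may be neither a trace nor eigenvectors. We work instead with short spectral intervals and add the errors in square by (2.1). A similar device was used by Brown [2] for the equality case of Jensen's inequality for compressions.

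Put
$$m(s)=\inf\Big\{\frac{|g(t)-g(s)|}{|t-s|}:0<t\le4s,\ t\ne s\Big\}.$$

**Theorem 4.1** *Let $f$ be an increasing homeomorphism of $[0,\infty)$. Suppose that $g$ is strictly monotone and that, for every $\tau>0$,*
$$|g(\tau)-g(s)|=o(m(s))\qquad\text{as }s\uparrow\tau.\tag{4.1}$$
*Then $\psi_f$ is a C-function on every JB-algebra.*

*Proof* Let $x,y$ be operators satisfying (3.1), not both zero. By Lemma 3.1 we may assume that $\tau=\max\{\|x\|,\|y\|\}$ lies in the spectrum of $x$. Let $E$ be the spectral measure of $x$. We shall find $\tau_0\in(0,\tau)$ with
$$yE([\tau_0,\tau])=0.\tag{4.2}$$
The range of $E([\tau_0,\tau])$ is then a nonzero invariant subspace on which the pair is complementary. Since (3.1) passes to invariant subspaces, Lemma 2.3 will finish the proof.

Below, $C$ and $c$ denote positive constants depending only on $f$ and $\tau$. Let $I\subset[\tau/2,\tau]$ be an interval, let $s\in I$, and put $\rho=\rho(I)=|I|+|f(I)|$. For a unit vector $v$ in the range of $E(I)$, put $z=yv$. By (3.1),
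$$\|(w-s)v-z\|\le\rho,\qquad\|(f(w)-f(s))v-f(|y|)v\|\le\rho.\tag{4.3}$$
If $\sigma=1$, then $\|f(|y|)v\|\le g(\tau)\|z\|$. If $\sigma=-1$, then $\|(f(w)-f(s))v\|\le g(s)\|(w-s)v\|$ by (3.3). In either case all four vectors in (4.3) have norm at most $C(\|z\|+\rho)$. The right side of (3.4) is therefore at most
$$C|g(\tau)-g(s)|\,\|z\|^2+C\rho(\|z\|+\rho).$$

Since $\|w\|\le2\tau\le4s$, inequality (3.3) gives
$$\langle\varphi_s(w)v,v\rangle\ge g(s)m(s)\langle w(w-s)v,(w-s)v\rangle.$$
On $[\tau/2,\tau]$, the function $m$ is bounded above and $g$ is bounded away from zero. Using (4.3) once more, we obtain
$$m(s)\big[\langle wz,z\rangle+\langle\chi(y)v,v\rangle\big]\le C|g(\tau)-g(s)|\,\|z\|^2+C\rho(\|z\|+\rho).\tag{4.4}$$

We claim that the bracket is at least $c\|z\|^2$. Let $Q$ be the spectral projection of $|y|$ for $[0,\tau/2]$. Since $\chi(t)\ge ct^2$ for $|t|\le\tau/2$, we have $\langle\chi(y)v,v\rangle\ge c\|Qz\|^2$. This proves the claim if $\|Qz\|^2\ge\|z\|^2/2$. Otherwise
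$$\langle f(w)z,z\rangle\ge\langle f(|y|)z,z\rangle\ge\tfrac12f(\tau/2)\|z\|^2.$$
As $f(t)\le\frac14f(\tau/2)+Ct$ on $[0,2\tau]$, it follows that $\langle wz,z\rangle\ge c\|z\|^2$, proving the claim.

By (4.1) and (4.4), there is $\tau_0\in[\tau/2,\tau)$ such that, for $s\in[\tau_0,\tau)$,
$$m(s)\ge|g(\tau)-g(s)|,\qquad m(s)\|z\|^2\le C\rho(\|z\|+\rho).$$
Fix $\tau_1\in(\tau_0,\tau)$. Then $m$ is bounded away from zero on $[\tau_0,\tau_1]$. Hence $\|yE(I)\|\le C'\rho(I)$ for all intervals $I\subset[\tau_0,\tau_1]$, with $C'$ independent of $I$. For a partition of $[\tau_0,\tau_1]$, (2.1) gives
$$\|yE([\tau_0,\tau_1])\|^2\le C'^2\sum_i\rho(I_i)^2\le C'^2(\tau+f(\tau))\max_i\rho(I_i).$$
The right side tends to zero with the mesh. Letting $\tau_1\uparrow\tau$, we get $yE([\tau_0,\tau))=0$. Lemma 3.1 gives $yE(\{\tau\})=0$, and (4.2) follows. □

**Corollary 4.2** *Let $f$ be an increasing homeomorphism of $[0,\infty)$ that is convex, concave, or real-analytic on $(0,\infty)$. Then $\psi_f$ is a C-function on every JB-algebra if and only if $f(t)/t$ is strictly monotone.*

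*Proof* Necessity follows from Theorem 3.3. For sufficiency we check (4.1).

Let $f$ be convex or concave, and let $s<t$. Comparing the slopes of $f$ over $[s/2,s]$ and $[s,t]$, and using (3.2), we get
$$\frac{|g(t)-g(s)|}{t-s}\ge\frac{|g(s)-g(s/2)|}{t}.$$
The difference quotients of $g$ are thus bounded away from zero on compact subintervals of $(0,\infty)$. By monotonicity of $g$, the same is true of $m$, and (4.1) holds.

If $f$ is real-analytic, then near $\tau$ the function $|g'(t)|$ is comparable to $|t-\tau|^j$ for some integer $j\ge0$. Its mean over a short interval with endpoint $s<\tau$ is at least $c(\tau-s)^j$. Together with strict monotonicity, this gives $m(s)\ge c(\tau-s)^j$ for $s$ near $\tau$. On the other hand, $|g(\tau)-g(s)|=O((\tau-s)^{j+1})$. □

The same method applies to penalized functions.

**Theorem 4.3** *For $p>1$ and $0<\lambda<1$, the function $\lambda\psi_p(x,y)+(1-\lambda)x_+\circ y_+$ is a C-function on every JB-algebra.*

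*Proof* The function vanishes on complementary pairs. Conversely, suppose that it vanishes at $(x,y)$. With $\mu=(1-\lambda)/(2\lambda)$, we have
$$w:=(|x|^p+|y|^p)^{1/p}=x+y+\mu(x_+y_++y_+x_+).$$
The Löwner–Heinz inequality gives $w\succeq y$. Hence $0\preceq x_-(w-y)x_-=-x_-^3$, so $x\succeq0$. Likewise $y\succeq0$.

Assume $\tau=\|x\|\ge\|y\|$ and $\tau>0$, and take $E,I,s,v,z$ as in the proof of Theorem 4.1. Then
$$(w-s)v=(1+\mu s+\mu x)z+O(|I|),\qquad(w^p-s^p)v=y^{p-1}z+O(|I|).$$
Since $|t^p-s^p|\ge s^{p-1}|t-s|$ for $t\ge0$, we obtain
$$s^{p-1}(1+\mu s)\|z\|\le\tau^{p-1}\|z\|+O(|I|).$$
Thus $\|yE(I)\|=O(|I|)$ for intervals near $\tau$. Now (2.1) gives (4.2), and Lemma 2.3 applies. □

**Remark 4.4** For $p=2$ on Euclidean Jordan algebras, Theorem 4.3 is [10, Theorem 3.6].

## 5 A norm inequality and rank-free error bounds

Fix $p>1$. Put $q=p-1$ and $t^{\langle q\rangle}=\operatorname{sgn}(t)|t|^q$. For self-adjoint operators $x,y$, write
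$$d=x-y,\qquad n=\phi_{\rm NR}(x,y),\qquad w=(|x|^p+|y|^p)^{1/p},\qquad\psi=x+y-w.$$
Then
$$x=d_++n,\qquad y=d_-+n.\tag{5.1}$$
Let $E$ now denote the spectral measure of $d$, and let $\Lambda=1+w$.

In the next three lemmas we assume that $\|n\|=1$. No bound on $\|x\|$ or $\|y\|$ is imposed. The symbol $\lesssim$ denotes an inequality up to a constant depending only on $p$. The symbol $\lesssim_\kappa$ also allows dependence on a parameter $\kappa\in(0,1]$.

**Lemma 5.1** *There is $\varepsilon\in(0,\min\{1,q/2\}]$, depending only on $p$, such that for all $\xi\in H$,*
$$\||x|^r\xi\|+\||y|^r\xi\|\lesssim\|\Lambda^r\xi\|\qquad(0\le r\le p),\tag{5.2}$$
$$\|(x^{\langle q\rangle}+y^{\langle q\rangle}-w^q)\xi\|\lesssim\|\Lambda^{q-\varepsilon}\xi\|.\tag{5.3}$$

*Proof* For $t>0$, put
$$A=|x/t|^p,\qquad B=|y/t|^p,\qquad\alpha=A(1+A)^{-1},\qquad\beta=B(1+B)^{-1}.$$
Let $P=E([0,\infty))$. By (5.1), $\|x(1-P)\|\le1$ and $\|yP\|\le1$. Since $u^p/(1+u^p)\le u$ for $u\ge0$,
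$$\|\alpha\beta\|\le\|\alpha(1-P)\|+\|P\beta\|\le2/t.$$
We also have the identity
$$1+A+B=(1+B)(1-\beta\alpha)(1+A).\tag{5.4}$$
For $t=4$ it gives $\|(1+A)\xi\|\le2\|(1+A+B)\xi\|$. Hence $|x|^{2p}\preceq C\Lambda^{2p}$ with $C$ depending only on $p$, and the same holds for $y$. The Löwner–Heinz inequality yields (5.2).

Next let $S_t=\alpha+\beta-(A+B)(1+A+B)^{-1}$. Always $\|S_t\|\le2$. For $t\ge4$, (5.4) gives
$$S_t=\alpha\beta+(1-\alpha)\beta\alpha(1-\beta\alpha)^{-1}(1-\beta),$$
so $\|S_t\|\le6/t$. By (5.2), we also have $\|S_t\xi\|\lesssim t^{-p}\|\Lambda^p\xi\|$.

Choose $\theta$ with $\max\{0,1-1/q\}<\theta<q/p$. Applying the Löwner–Heinz inequality to $S_t^2$, we obtain for $t\ge4$
$$\|S_t\xi\|\le\|S_t\|^{1-\theta}\,\||S_t|^\theta\xi\|\lesssim t^{-1-q\theta}\|\Lambda^{p\theta}\xi\|.$$
For $0<r<p$ there is $c_r>0$ such that
$$u^r=c_r\int_0^\infty\frac{u^p}{t^p+u^p}\,t^{r-1}\,dt\qquad(u\ge0).\tag{5.5}$$
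Therefore $|x|^q+|y|^q-w^q=c_q\int_0^\infty S_t\,t^{q-1}dt$. Since $q(1-\theta)<1$,
$$\|(|x|^q+|y|^q-w^q)\xi\|\lesssim\|\Lambda^{p\theta}\xi\|.$$
Finally, $x,y\succeq n\succeq-1$, so $|x|^q-x^{\langle q\rangle}$ and $|y|^q-y^{\langle q\rangle}$ have norm at most $2$. This proves (5.3) with $\varepsilon=\min\{1,q/2,q-p\theta\}$. □

For $s>0$, define
$$D_s(t)=\frac{|t|^p-s^p}{t-s},\qquad M_s=2D_s(w)-D_s(x)-y^{\langle q\rangle},\qquad T_s=D_s(w)^{-1}M_s,$$
where $D_s$ is extended continuously to $t=s$. The definition of $w$ gives
$$D_s(w)(w-s)=D_s(x)(x-s)+y^{\langle q\rangle}y.$$
Substituting $x-s=y+(d-s)$ and $w-s=2y-\psi+(d-s)$, we find
$$\psi=T_s\,y+\big(1-D_s(w)^{-1}D_s(x)\big)(d-s).\tag{5.6}$$
In particular, if $dv=sv$, then $yv=nv$ and $\psi v=T_snv$. This is the linear relation between the two residuals.

For $j\ge0$, let $Q_j$ be the spectral projection of $\Lambda$ for $[2^j,2^{j+1})$. A prime on an operator denotes the derivative in $s$.

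**Lemma 5.2** *For $s\ge\kappa$, the operator $T_s$ is invertible, and*
$$\|Q_j(T_s-1)\|+s\|Q_jT_s'\|\lesssim_\kappa\min\{2^j/s,\ s/2^j\}^{\varepsilon},\tag{5.7}$$
$$\|T_s^{-1}\|+s\|(T_s^{-1})'\|\lesssim_\kappa1.\tag{5.8}$$

*Proof* Write $D_s(t)=t^{\langle q\rangle}+s^qh(t/s)$, where $h(r)=(r^{\langle q\rangle}-1)/(r-1)$. The function $h$ is continuous on $\mathbb R$ and smooth away from $0$. Its behaviour at $0$ and at infinity gives
$$|h(r)-1|+|rh'(r)|\lesssim|r|^\varepsilon+|r|^{q-\varepsilon}.$$
In particular $rh'(r)$ extends continuously to $0$, so our operator functions of $s$ are norm-$C^1$. For $r\ge0$, $h(r)$ is comparable to $(1+r)^{q-1}$. For $t\ge0$, $D_s(t)$ is comparable to $(s+t)^q$, and $s|\partial_sD_s(t)|\lesssim(s+t)^q$.

We have $M_s=D_s(w)-G_s$, where
$$G_s=(x^{\langle q\rangle}+y^{\langle q\rangle}-w^q)+s^q\big(h(x/s)-h(w/s)\big).$$
By Lemma 5.1,
$$\|G_s\xi\|+s\|G_s'\xi\|\lesssim_\kappa s^q\big(\|(\Lambda/s)^\varepsilon\xi\|+\|(\Lambda/s)^{q-\varepsilon}\xi\|\big).\tag{5.9}$$
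Now $(T_s-1)^*=-G_sD_s(w)^{-1}$, and $Q_j$ commutes with $w$. With $r=2^j/s$, the left side of (5.7) is therefore
$$\lesssim_\kappa\frac{r^\varepsilon+r^{q-\varepsilon}}{(1+r)^q}\le2\min\{r,1/r\}^\varepsilon.$$
This proves (5.7).

To invert $T_s$, we show that $M_s$ is positive. Formula (5.5) with exponent $1$ gives
$$\frac1{D_s(u)}=c_1\int_0^\infty\frac{t^p\,dt}{(t^p+u^p)(t^p+s^p)}\qquad(u\ge0).$$
Since $|x|^p\preceq w^p$ and inversion reverses order, $D_s(|x|)\preceq D_s(w)$. Also $D_s(t)\le D_s(|t|)$ for real $t$, and $y^{\langle q\rangle}\preceq|y|^q\preceq w^q$ by the Löwner–Heinz inequality. With $L=1+w/s$, it follows that
$$M_s\succeq D_s(w)-w^q=s^qh(w/s)\succeq c\,s^qL^{-1},\tag{5.10}$$
where $c>0$ depends only on $p$. In particular, $M_s$ is invertible.

Since $\Lambda/s\preceq L/\kappa$, the relation $D_s(w)=M_s+G_s$ and (5.9) give
$$\|L^q\xi\|\lesssim_\kappa s^{-q}\|M_s\xi\|+\|L^{q-\varepsilon}\xi\|.$$
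For every $\eta>0$, the spectral theorem provides $C_\eta$, depending only on $p$ and $\eta$, such that
$$\|L^{q-\varepsilon}\xi\|\le\eta\|L^q\xi\|+C_\eta\|L^{-1/2}\xi\|.$$
By (5.10), $\|L^{-1/2}\xi\|^2\lesssim s^{-q}\|M_s\xi\|\,\|L^q\xi\|$. Taking $\eta$ small and using the arithmetic–geometric mean inequality, we conclude that
$$s^q\|L^q\xi\|\lesssim_\kappa\|M_s\xi\|.$$
Thus $\|D_s(w)M_s^{-1}\|\lesssim_\kappa1$, and this operator is the adjoint of $T_s^{-1}$.

Summing (5.7) over $j$ gives $s\|T_s'\|\lesssim_\kappa1$. The identity $(T_s^{-1})'=-T_s^{-1}T_s'T_s^{-1}$ completes the proof of (5.8). □

**Lemma 5.3** *Let $Z=E((-\kappa,\kappa))$. There is a constant $K_\kappa$, depending only on $p$ and $\kappa$, such that*
$$\|(\psi-n)(1-Z)\|\le K_\kappa\min\{1,\|\psi\|\}.$$

*Proof* For $k\ge0$, put $J_k=[2^k\kappa,2^{k+1}\kappa)$ and $P_k=E(J_k)$. Divide $J_k$ into $m$ equal intervals $I_i$ with left endpoints $s_i$. By (5.1) and (5.6),
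$$\psi E(I_i)=T_{s_i}nE(I_i)+O(1/m)$$
uniformly in $i$. The constant in this error term may depend on $x,y,k,\kappa$, but not on $m$. By (2.1), the errors sum to $O(m^{-1/2})$. The same holds after multiplication by $T_{s_i}^{-1}$. Hence, in norm,
$$nP_k=\lim_{m\to\infty}\sum_iT_{s_i}^{-1}\psi E(I_i),\qquad(\psi-n)P_k=\lim_{m\to\infty}\sum_i(T_{s_i}-1)nE(I_i).$$

The first formula, with (2.2) and (5.8), gives $\|nP_k\|\lesssim_\kappa\|\psi\|$. Also $\|nP_k\|\le1$. The second formula, with (2.2) and (5.7), then gives
$$\|Q_j(\psi-n)P_k\|\lesssim_\kappa2^{-\varepsilon|j-k|}\min\{1,\|\psi\|\}.$$
For a fixed value of $j-k$, these blocks map mutually orthogonal subspaces into mutually orthogonal subspaces. The norm of their sum is thus the largest of their norms. Summing over $j-k$ gives the required bound for $(\psi-n)E([\kappa,\infty))$.

Interchanging $x$ and $y$ preserves $n$ and $\psi$ and replaces $d$ by $-d$. This gives the bound on $E((-\infty,-\kappa])$. □

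It remains to treat the part of the spectrum of $d$ near zero.

**Theorem 5.4** *For every $p>1$ there is a constant $C_p$ such that, for every JB-algebra $V$ and all $x,y\in V$,*
$$C_p^{-1}\|x-(x-y)_+\|\le\big\|x+y-(|x|^p+|y|^p)^{1/p}\big\|\le C_p\|x-(x-y)_+\|.$$

*Proof* Regard $x,y$ as operators. If $n=0$, the pair is complementary by (5.1), and $\psi=0$. By homogeneity we may otherwise assume $\|n\|=1$.

*Upper bound.* Take $\kappa=1$. Lemma 5.3 gives $\|\psi(1-Z)\|\lesssim1$, and (5.1) gives $\|xZ\|,\|yZ\|\le2$. By the adjoint form of (5.2), the operator
$$\Lambda^{-q}w^pZ=\Lambda^{-q}x^{\langle q\rangle}xZ+\Lambda^{-q}y^{\langle q\rangle}yZ$$
has norm $\lesssim1$. Since $t\le1+2^qt^p(1+t)^{-q}$ for $t\ge0$, we get $\|wZ\|\lesssim1$. Hence $\|\psi Z\|\lesssim1$, and so $\|\psi\|\lesssim1$.

*Lower bound.* Let $0<\kappa\le1/10$, and suppose that $(K_\kappa+1)\|\psi\|\le\kappa$. By Lemma 5.3, $\|n(1-Z)\|\le\kappa$.

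Choose $\lambda\in\{1,-1\}$ in the spectrum of $n$ and a unit vector $\xi$ with $\|(n-\lambda)\xi\|\le\kappa$. Then $\|(1-Z)\xi\|\le2\kappa$. The vector $v=Z\xi$ therefore satisfies $4/5\le\|v\|\le1$ and $\|(n-\lambda)v\|\le5\kappa$. From (5.1) and $w=x+y-\psi$, we obtain
$$\|(x-\lambda)v\|\le6\kappa,\qquad\|(y-\lambda)v\|\le6\kappa,\qquad\|(w-2\lambda)v\|\le13\kappa.$$
As $w\succeq0$, the last inequality forces $\lambda=1$.

The identity $w^p=|x|^p+|y|^p$ gives
$$(2^p-2)v=D_1(x)(x-1)v+D_1(y)(y-1)v-D_2(w)(w-2)v.$$
Both $|D_1(t)|$ and $|D_2(t)|$ are $\lesssim1+|t|^q$. Multiplying by $\Lambda^{-q}$ and using (5.2), we get $\|\Lambda^{-q}v\|\lesssim\kappa$, with a constant independent of $\kappa$.

On the other hand, $\langle\Lambda v,v\rangle\le5\|v\|^2$. Jensen's inequality then gives $\|\Lambda^{-q}v\|\ge5^{-q}\|v\|$. These bounds are incompatible for a sufficiently small $\kappa$ depending only on $p$. For that $\kappa$ we conclude that $\|\psi\|>\kappa/(K_\kappa+1)$. □

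**Corollary 5.5** *Let $p>1$ and let $V$ be a JB-algebra. For all $x,y\in V$ there is a complementary pair $(\bar x,\bar y)$ with*
$$\|x-\bar x\|=\|y-\bar y\|\le C_p\|\psi_p(x,y)\|.$$

*Proof* Take $\bar x=(x-y)_+$ and $\bar y=(x-y)_-$, and use (5.1). □

**Remark 5.6** For any map $F:V\to V$, Theorem 5.4 converts a local or global error bound in terms of $\|\phi_{\rm NR}(x,F(x))\|$ into one in terms of $\|\psi_p(x,F(x))\|$, and conversely. The loss is independent of the rank and dimension of $V$.

The range $p>1$ is exact, even for scalars. We have $\psi_1(1,1)=0$. For $0<p<1$, we have $\psi_p(1,t)\sim-t^p/p$ as $t\downarrow0$, whereas $\phi_{\rm NR}(1,t)=t$.

## 6 Concluding remarks

Theorem 3.3 and Remark 3.5 determine all C-functions of the form $\psi_f$ on each symmetric cone. For JB-algebras we have proved sufficiency only under (4.1). We do not know whether this condition can be dropped, for instance when $f(t)/t$ is a strictly increasing singular function. We have also not determined the best constant in Theorem 5.4, nor whether a constant independent of the rank exists for every unitarily invariant norm.
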